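\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\spl}{\mathrm{spl}}
\newcommand{\CC}{\mathrm{CCdim}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{Convex Multi-class Machines: From a Characterization of the Calibration Dimension to New Surrogates}
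\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex calibration dimension of a loss matrix is the least number of score functions that a consistent convex multi-class machine needs. We characterize it up to polynomial and logarithmic factors. The governing quantity is a \emph{splitting dimension} $m$: roughly, the number of linear statistics of the label distribution that always rule out a $1/m$ fraction of any given set of predictions. For every loss matrix with $N$ predictions outside an algebraic hypersurface, the exact calibration dimension lies between $\Omega(\sqrt m)$ and $(m\log N)^{O(1)}$. For every loss matrix without exception and every accuracy $\eps>0$, the corresponding bounds are $m$ and $(m\log N)^{O(1)}$. They contain no factor depending on $\eps$, on the entries of the matrix, or on the number of labels. We derive surrogates of polylogarithmic dimension for a large family of hierarchical losses, and we show that the known general lower bounds can be exponentially loose.
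\end{abstract}

\section{Introduction}

Image annotation, text categorization and structured prediction lead to classification problems with very large label sets, often with a loss that is more elaborate than the $0$-$1$ loss. The standard tool is a convex multi-class machine, such as the SVM of Crammer and Singer \cite{CS}. It learns $d$ real-valued score functions by minimizing a convex surrogate loss, and then decodes the scores into a prediction.

Lei, Dogan, Binder and Kloft \cite{LDBK} asked how far the guarantees for such machines can be freed from the class size. They obtained generalization bounds that are logarithmic in it, and later work extended these bounds to other losses and regularizers \cite{Maurer,LDZK}. The machines themselves, however, keep one score function per class. Whether fewer will do is a question about consistency \cite{Zhang04,TB}. Ramaswamy and Agarwal \cite{RA} formalized it as the \emph{convex calibration dimension}, the least $d$ for which a given loss matrix has a calibrated convex surrogate on a subset of $\R^d$.

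The general upper bound on this dimension is essentially the rank of the loss matrix \cite{RA}. The general lower bounds inspect one label distribution at a time \cite{RA,FFW}. They match for some losses. For others they are far apart, and it has remained unclear which property of a loss decides whether a low-dimensional convex surrogate exists.

In this paper we identify that property. A low-dimensional surrogate exists precisely when one can do a kind of binary search over the predictions using linear statistics. That is, for every set $S$ of predictions there must be a few statistics such that, whatever their expectations turn out to be, a noticeable fraction of $S$ can be discarded. We prove this for exact calibration for almost every loss matrix. For calibration to any positive accuracy, however small, we prove it for all loss matrices.

The lower bound comes from a fixed-point argument. It finds a single score vector at which the gradients of the surrogate are the required statistics. The upper bound turns a search procedure into one convex loss. The main obstacle is that the minimizer of a strictly convex loss moves continuously with the label distribution, whereas a search jumps between branches. Following all nearly tied branches would multiply the dimension in every round. We avoid this by keeping soft weights on the predictions and choosing the next statistics by a rule that is both continuous and sparse.

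Section \ref{sec:theory} gives the setting and the main results. Section \ref{sec:alg} constructs the surrogates, Section \ref{sec:ex} applies the theory to two examples, and Section \ref{sec:concl} concludes. The proofs are in the Supplementary Material.

\section{Theory}\label{sec:theory}

\subsection{Problem Setting}

Let $\Y=\{1,\dots,c\}$ be the set of labels and $\Delta$ the simplex of distributions on $\Y$. Let $\A$ be a set of $N\ge2$ predictions, and let $\ell\in\R^{\A\times\Y}$ be a loss matrix. The \emph{regret} of $r\in\A$ at $p\in\Delta$ is
\[
\reg_p(r)=\E_p\ell(r,\cdot)-\min_{s\in\A}\E_p\ell(s,\cdot),
\]
and $r$ is \emph{optimal} at $p$ if $\reg_p(r)=0$.

A \emph{convex surrogate of dimension} $d\ge1$ consists of a convex set $\mathcal U\subseteq\R^d$, convex functions $L_y:\mathcal U\to[0,\infty)$ for $y\in\Y$, and a decoder $\psi:\mathcal U\to\A$. We write $L_p=\sum_yp_yL_y$. We assume neither smoothness nor the existence of minimizers.

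\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $\log$ is the natural logarithm. For $g:\Y\to\R^m$ and $\theta\in\R^m$, the set $\{p\in\Delta:\E_pg=\theta\}$ is a \emph{slice} of $g$.

\begin{definition}[Calibration dimension]
For $\eps>0$, a surrogate is \emph{$\eps$-calibrated} if for every $p\in\Delta$
\[
\inf\{L_p(u):\reg_p(\psi(u))\ge\eps\}>\inf_{u\in\mathcal U}L_p(u).
\]
It is \emph{calibrated}, or $0$-calibrated, if the same holds with ``$>0$'' in place of ``$\ge\eps$''. For $\eps\ge0$, let $\CC_\eps(\ell)$ be the least dimension of an $\eps$-calibrated convex surrogate.
\end{definition}

Thus $\CC_0(\ell)$ is the convex calibration dimension of \cite{RA}, and $\CC_\eps(\ell)\le\CC_0(\ell)$.

\begin{definition}[Splitting dimension]\label{def:spl}
Let $\eps\ge0$. A \emph{test of size} $m$ is a pair $(g,J)$ with $g:\Y\to\R^m$ and a list $J\subseteq\A$ of at most $m+1$ predictions. A prediction $s$ \emph{survives} on a slice of $g$ if $s\notin J$ and the slice contains some $p$ with
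\begin{equation}\label{eq:survive}
\reg_p(s)=0\qquad\text{and}\qquad\reg_p(r)\ge\eps\ \text{ for all }r\in J.
\end{equation}
The test \emph{splits} $S\subseteq\A$ if at most $\frac m{m+1}|S|$ members of $S$ survive on each slice. The \emph{splitting dimension} $\spl_\eps(\ell)$ is the least $m\ge1$ such that every $S\subseteq\A$ is split by some test of size $m$.
\end{definition}

For $\eps=0$ the second condition in \eqref{eq:survive} is void, so the survivors are the unlisted predictions that are optimal somewhere on the slice. For every $\eps$, the distributions satisfying \eqref{eq:survive} form a polytope, because $\reg_p(r)$ is linear in $p$ on the polytope where $s$ is optimal.

\subsection{Main results}

Our first result says that every convex surrogate contains splitting tests.

\begin{lemma}[Structural result on convex surrogates]\label{lem:lower}
Let $\eps>0$. If $\ell$ has an $\eps$-calibrated convex surrogate of dimension $d$, then every $S\subseteq\A$ is split by a test of size $d$.
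\end{lemma}

The proof is in Supplementary Material \ref{supp:lower}. The converse holds up to a polynomial.

\begin{theorem}[Characterization at every positive accuracy]\label{thm:eps}
There is a universal constant $C$ such that for every loss matrix $\ell$ and every $\eps>0$,
\[
\spl_\eps(\ell)\le\CC_\eps(\ell)\le C\,\spl_\eps(\ell)^{19}(\log N)^{11}.
\]
\end{theorem}

\begin{theorem}[Characterization of the exact calibration dimension]\label{thm:exact}
Every loss matrix satisfies
\[
\CC_0(\ell)\le C\,\spl_0(\ell)^{19}(\log N)^{11}.
\]
Conversely, for all $N$ and $c$ there is a nonzero polynomial $P$ on $\R^{\A\times\Y}$ such that every $\ell$ with $P(\ell)\ne0$ satisfies
\[
\spl_0(\ell)\le2\big(\CC_0(\ell)+1\big)\big(\CC_0(\ell)+2\big).
\]
\end{theorem}

The upper bounds are proved in Supplementary Material \ref{supp:upper}, and the converse in Theorem \ref{thm:exact} in Supplementary Material \ref{supp:generic}. Both upper bounds are attained by smooth, strongly convex losses on a cube. We have not tried to optimize the exponents.

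\begin{remark}
The same $\eps$ appears in all three terms of Theorem \ref{thm:eps}, and $C$ does not depend on it. The theorem therefore also characterizes $\sup_{\eps>0}\CC_\eps(\ell)$, for every loss. This is the number of score functions needed to approach the Bayes risk when the surrogate may be tuned to the desired accuracy. Indeed, by \eqref{eq:gap} below, an $\eps$-calibrated surrogate has a gap $\alpha>0$ such that
\[
\reg_p(\psi(u))\le\eps+\frac{\max\ell-\min\ell}{\alpha}\Big(L_p(u)-\inf L_p\Big)\qquad\text{for all }p,u.
\]
Integrating over the inputs turns any bound on the excess surrogate risk into a bound on the excess risk.
\end{remark}

\begin{remark}
Losses of small splitting dimension form open sets, so the generic case of Theorem \ref{thm:exact} includes easy problems as well as hard ones. To see this, fix $S$ and a test, and suppose that the test fails to split $S$ for each of a convergent sequence of losses. By compactness of $\Delta$ it fails for the limit. Hence $\{\ell:\spl_0(\ell)\le m\}$ is open.

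For instance, consider the $0$-$1$ loss with an option to abstain at cost $1/2$. A class can be optimal only if its probability is at least $1/2$. If $S$ contains at most two classes, take $J=S$. Otherwise put abstention in $J$, divide the classes in $S$ into three nearly equal parts, and let $g$ consist of their indicators. On each slice some part has no survivor, so $\spl_0\le4$. All sufficiently small perturbations of this loss therefore have exactly calibrated surrogates of dimension $(\log c)^{O(1)}$.
\end{remark}

\subsection{Comparison with the State of the Art}

\textbf{Related work on exact calibration.}
Ramaswamy and Agarwal \cite{RA} bound $\CC_0$ from above by the affine dimension of the loss vectors, and from below in terms of the feasible directions at a single distribution. Finocchiaro, Frongillo and Waggoner \cite{FFW} strengthen the lower bound, for surrogates that attain their minima. They show that every $p$ lies on a slice of $d$ statistics on which one prediction is optimal throughout. The feasible subspace bound determines the order of $\CC_0$ for the $F_1$ and Jaccard losses \cite{ZhangF1,ZhangJ}. Proposition \ref{prop:lines} shows that these methods can give only a constant when the truth is $c^{\Omega(1)}$. Surrogates far below the rank are known for special losses, such as abstention \cite{RTA18} and tree distance \cite{RTA15}. We know of no earlier general condition that is both necessary and sufficient, even up to polynomial factors.

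\textbf{Related work on approximate calibration.}
The dimension can be reduced by giving up accuracy, as is done for the Jaccard loss in \cite{ZhangJ}. Feldman, Guzm\'an and Vempala \cite{FGV} derive lower bounds for convex relaxations from lower bounds for statistical queries, whose complexity is characterized in \cite{Feldman}. That approach loses factors polynomial in the inverse accuracy, so it does not reach the limit $\eps\to0$. Chornomaz, Moran and Waknine \cite{CMW} use a Borsuk--Ulam argument to bound the dimension of convex reductions from below by the VC and dual VC dimensions.

\textbf{Origin of the techniques.}
Lemma \ref{lem:lower} is a relative of the topological proofs of the regression depth theorem \cite{ABET,Mizera}. Definition \ref{def:spl} is modelled on splitting conditions in query learning, such as that of \cite{Dasgupta}. The construction uses multiplicative weights \cite{LW} and the exponential shifts of \cite{MPX}. Eliciting one statistic given another is a familiar device in property elicitation \cite{FK}. The proof of Proposition \ref{prop:lines} uses Maronna's location and scatter equations \cite{Maronna}, much as Forster \cite{Forster} uses isotropic position.

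\section{Algorithms}\label{sec:alg}

Fix $\eps\ge0$ and put
\[
m=\spl_\eps(\ell),\qquad n=\lceil(m+1)^2\log N\rceil .
\]
For a test $v=(g_v,J_v)$, let $Z_v(s)\subseteq\R^m$ be the set of $\theta$ such that $s$ survives on the slice $\E_pg_v=\theta$. It is a polytope, possibly empty. The statements of this section are proved in Supplementary Material \ref{supp:upper}.

\subsection{Selecting tests}

Definition \ref{def:spl} provides up to $2^N$ tests, one for each set $S$. We first extract a much smaller pool that splits every probability measure on $\A$.

\begin{proposition}[A pool of tests]\label{prop:pool}
There is a finite family $\V$ of tests of size $m$, each with a family $\Ec_v$ of subsets of $\A$, such that:
\begin{enumerate}
\item[(i)] $\sum_{v\in\V}|\Ec_v|\le e^{n^2}$;
\item[(ii)] for each $v$, the open sets $O_{v,E}=\R^m\setminus\bigcup_{s\in E}Z_v(s)$, $E\in\Ec_v$, cover $\R^m$;
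\item[(iii)] for each distribution $\nu$ on $\A$, some $v$ has $Q_v(\nu):=\min_{E\in\Ec_v}\nu(E)\ge1/n$.
\end{enumerate}
\end{proposition}

The best test for $\nu$ changes discontinuously with $\nu$, and a soft maximum involves the whole pool. The next rule has neither defect.

\begin{proposition}[Sparse continuous selection]\label{prop:select}
There are $K=O(n^8\log N)$ and continuous functions $\lambda_v\ge0$ on the distributions on $\A$, with $\sum_{v\in\V}\lambda_v=1$, such that the following holds for every $\nu$. At most $K$ tests have $\lambda_v(\nu)>0$, and each of them has $Q_v(\nu)\ge1/(2n)$.
\end{proposition}

\subsection{Constructing the surrogate}

For each $v$, fix a continuous partition of unity $(\beta_{v,E})_{E\in\Ec_v}$ on $\R^m$ such that $\beta_{v,E}$ vanishes outside $O_{v,E}$. Let
\[
G_v(y)=\big(g_v(y),(\ell(r,y))_{r\in J_v}\big)\in\R^{2m+1},
\]
padded with zeros if necessary. Choose vectors $e_v\in\R^K$ such that any $K$ or fewer of them are linearly independent, for example distinct Vandermonde vectors. Put
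\[
T=\lceil4n\log N\rceil,\qquad D=TK(2m+1)=O\big(m^{19}(\log N)^{11}\big).
\]
Algorithm \ref{alg} defines a map $U=(U_1,\dots,U_T):\Delta\to\R^D$.

\begin{algorithm}[htbp]
\caption{Continuous elimination of predictions.}\label{alg}
\KwIn{a label distribution $p\in\Delta$.}
set $W_1(s)=1$ for all $s\in\A$\;
\For{$t=1,\dots,T$}{
normalize: $\nu_t=W_t/\sum_sW_t(s)$\;
measure: $U_t(p)=\sum_v\lambda_v(\nu_t)\,e_v\otimes\E_pG_v$\;
update: $W_{t+1}(s)=W_t(s)\big(1-\frac12\sum_v\lambda_v(\nu_t)\sum_{E\in\Ec_v:\,s\in E}\beta_{v,E}(\E_pg_v)\big)$\;
}
\end{algorithm}

Call a test $v$ \emph{active} in round $t$ if $\lambda_v(\nu_t)>0$. Let $J(p)$ be the union of the lists $J_v$ of all tests that are active in some round.

\begin{proposition}[Correctness]\label{prop:correct}
The map $U$ and the measures $\nu_t$ are continuous in $p$, and $|J(p)|\le D$. Moreover:
\begin{enumerate}
\item[(i)] the values $U_1(p),\dots,U_t(p)$ determine $\nu_1,\dots,\nu_{t+1}$, as well as $\E_pG_v$ for every test active in the first $t$ rounds;
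\item[(ii)] if $\eps>0$, then $J(p)$ contains a prediction of regret less than $\eps$ at $p$;
\item[(iii)] if $\eps=0$, then $J(p)$ contains every prediction that is optimal at $p$.
\end{enumerate}
\end{proposition}

It remains to obtain $U(p)$ from a single convex loss. We write $u=(u_1,\dots,u_T)$ in blocks and $u_{<t}=(u_1,\dots,u_{t-1})$.

\begin{lemma}[Convexification]\label{lem:convex}
Let $\Phi_t(\cdot,y)$, $1\le t\le T$, be any bounded continuous maps, and define $U_t(p)=\E_p\Phi_t(U_{<t}(p),\cdot)$ recursively. For every $\zeta>0$ there are a cube, smooth maps $\widetilde\Phi_t$ and $\eta>0$ such that the losses
\begin{equation}\label{eq:loss}
L_y(u)=\sum_{t=1}^T\eta^t\,\big|u_t-\widetilde\Phi_t(u_{<t},y)\big|^2
\end{equation}
are strongly convex on the cube, and the minimizer $u^*(p)$ of $L_p$ satisfies $|u^*(p)-U(p)|\le\zeta$ for all $p$. If $\Phi_T$ is smooth, we can also arrange that $u_T^*(p)=\E_p\Phi_T(u^*_{<T}(p),\cdot)$ exactly.
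\end{lemma}

For $\eps>0$ the surrogate is \eqref{eq:loss}. For $\eps=0$ we append one more block, which measures the losses of the remaining candidates exactly.

\section{Analysis of Two Examples}\label{sec:ex}

We use the characterization once in each direction. The proofs are in Supplementary Material \ref{supp:ex}.

\textbf{Hierarchical labels.}
Suppose that each class is described by a vector of binary attributes. Suppose also that the admissible vectors are cut out by constraints on pairs of attributes, such as ``a husky is a dog'' and ``no dog is a cat'' \cite{Deng}. Equivalently, the set $M$ of admissible vectors is closed under the coordinatewise majority of three \cite{BP}. The weighted Hamming distance on such sets includes the path distance on any weighted tree, whose loss matrix has full rank.

\begin{corollary}\label{cor:median}
Let $\Y=\A=M$ be a majority-closed set of $c\ge2$ binary vectors, and let $\ell$ be the Hamming distance with arbitrary positive weights. Then
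\[
\sup_{\eps>0}\spl_\eps(\ell)=O(\log^2c),\qquad\text{and hence}\qquad\sup_{\eps>0}\CC_\eps(\ell)=O(\log^{49}c).
\]
\end{corollary}

For trees, the reduction in \cite{RTA15} uses one abstention problem per level. Our bound depends on neither the height nor the weights.

\textbf{Points and lines.}
Let $q\ge5$ be a prime, $\Y=\mathbb F_q^2$, $c=q^2$ and $\gamma=1/(4c)$. A prediction is either the symbol $\bot$, a point $z$, or a non-vertical line $\Lambda$. The losses are
\[
\ell(\bot,y)=0,\qquad\ell(z,y)=\tfrac12-1_{y=z},\qquad\ell(\Lambda,y)=1_{y\notin\Lambda}-\gamma .
\]

\begin{proposition}\label{prop:lines}
For this loss, every $p\in\Delta$ lies on a slice of at most $6$ statistics on which one prediction is optimal throughout. Nevertheless,
\[
\CC_0(\ell)\ge\spl_\gamma(\ell)\ge c^{1/6}/30 .
\]
\end{proposition}

So the lower bounds of \cite{RA,FFW} are at most $6$ here, and they cannot serve as a characterization.

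\section{Conclusion}\label{sec:concl}

Up to a polynomial and a power of $\log N$, the number of score functions that a convex multi-class machine needs is the splitting dimension of its loss. This holds for exact calibration for almost every loss matrix, and at every positive accuracy for all of them.

Two limitations remain. First, losses with special algebraic structure may lie on the exceptional hypersurface. For them we only locate the exact dimension between $\sup_{\eps>0}\spl_\eps(\ell)$ and the upper bound of Theorem \ref{thm:exact}, and these can be far apart. Second, like the calibration dimension itself, our results concern dimension only. We claim no bound on the conditioning of the surrogates or on the time needed to construct them.

\newpage
\appendix
\section*{Supplementary Material}

\section{Proof of the Structural Result (Lemma \ref{lem:lower})}\label{supp:lower}

Let $(\mathcal U,L,\psi)$ be $\eps$-calibrated and of dimension $d$.

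\textbf{Step 1: a uniform gap.}
Put $H(p)=\inf_{\mathcal U}L_p$, and put $H_r(p)=\inf_{\psi^{-1}(r)}L_p$ for each $r$ in the range of $\psi$. As infima of linear functions, these are concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous \cite[Theorem 10.2]{Rock}. So $H_r-H$ is continuous, and it is positive on the compact set $\{p:\reg_p(r)\ge\eps\}$. Hence there is $\alpha>0$ such that, for all $p$ and $u$,
\begin{equation}\label{eq:gap}
L_p(u)<H(p)+\alpha\quad\Longrightarrow\quad\reg_p(\psi(u))<\eps .
\end{equation}

\textbf{Step 2: smoothing.}
By convexity, for each $p$ some $u$ in the relative interior of $\mathcal U$ has $L_p(u)<H(p)+\alpha/4$. This inequality persists in a neighbourhood of $p$. By compactness there is thus a polytope $X$ in the relative interior of $\mathcal U$ with $\min_XL_p<H(p)+\alpha/4$ for all $p$. On $X$ all the $L_y$ are $A$-Lipschitz for some $A>0$ \cite[Theorem 10.4]{Rock}.

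Let $\pi$ be the Euclidean projection onto $X$, and define
\[
F_y(u)=\min_{x\in X}\big(L_y(x)+2A|u-x|\big),\qquad u\in\R^d .
\]
This function is convex and $2A$-Lipschitz, and $F_y\le L_y$ on $X$. Since $|\pi u-x|\le|u-x|$ for $x\in X$,
\[
F_y(u)\ge L_y(\pi u)+A\,\dist(u,X).
\]
Mollification gives a smooth, convex, $2A$-Lipschitz function $\widetilde F_y$ with $|\widetilde F_y-F_y|\le\alpha/8$. Put $g_u(y)=\nabla\widetilde F_y(u)$. Choose a closed ball $B$ around $0$ so large that $\widetilde F_y(u)>\widetilde F_y(0)$ for all $u\in\partial B$ and all $y$. By convexity,
\begin{equation}\label{eq:outward}
\langle g_u(y),u\rangle>0\qquad\text{for all }u\in\partial B,\ y\in\Y .
\end{equation}

The ball $B$ has covering dimension $d$. So it has a finite cover by nonempty open sets $O_j$ of diameter at most $\alpha/(16A)$, with each point of $B$ in at most $d+1$ of them. Pick $u_j\in O_j$ and put $J_u=\{\psi(\pi u_j):u\in O_j\}$. Then $(g_u,J_u)$ is a test of size $d$ with a nonempty list.

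Suppose that $\E_pg_u=0$ and $u\in O_j$. Then $u$ minimizes $\widetilde F_p$, and so
\[
L_p(\pi u_j)\le\widetilde F_p(u_j)+\tfrac\alpha8\le\widetilde F_p(u)+\tfrac\alpha4\le\min_XL_p+\tfrac{3\alpha}8<H(p)+\alpha .
\]
By \eqref{eq:gap} we conclude that
\begin{equation}\label{eq:zero}
\E_pg_u=0\quad\Longrightarrow\quad\reg_p(r)<\eps\ \text{ for all }r\in J_u .
\end{equation}

\textbf{Step 3: a fixed point.}
Suppose that none of the tests $(g_u,J_u)$, $u\in B$, splits $S$. Let $\Theta(u)$ be the set of $\theta$ such that more than $\frac d{d+1}|S|$ members of $S$ survive this test on the slice $\E_pg_u=\theta$. It is nonempty and contained in the ball $B'$ of radius $2A$ around $0$.

The graph of $\Theta$ is closed. Indeed, let $(u_k,\theta_k)\to(u,\theta)$ with $\theta_k\in\Theta(u_k)$. Along a subsequence, the set of survivors is constant and the distributions witnessing their survival converge. Since the $O_j$ are open, $J_u\subseteq J_{u_k}$ for large $k$. So the limit distributions witness survival for $(g_u,J_u)$ on the slice given by $\theta$. By Carath\'eodory's theorem, $\conv\,\Theta$ has a closed graph as well.

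Let $\Pi_B$ be the projection onto $B$. Apply Kakutani's theorem on $B\times B'$ to
\[
(u,\theta)\mapsto\{\Pi_B(u-\theta)\}\times\conv\,\Theta(u).
\]
We obtain $u\in B$ and $\theta\in\conv\,\Theta(u)$ with $\langle\theta,u'-u\rangle\ge0$ for all $u'\in B$. Taking $u'=0$ gives $\langle\theta,u\rangle\le0$. As $\theta$ is a convex combination of the $g_u(y)$, \eqref{eq:outward} shows that $u$ is interior to $B$. Hence $\theta=0$.

Write $0=\sum_{i=0}^d\omega_i\theta_i$ as a convex combination of points $\theta_i\in\Theta(u)$. On each of these $d+1$ slices, fewer than $|S|/(d+1)$ members of $S$ fail to survive. So one $s\in S$ survives on all of them, with witnesses $p^{(0)},\dots,p^{(d)}$. Condition \eqref{eq:survive} is convex in $p$. Therefore $p=\sum_i\omega_ip^{(i)}$ has $\reg_p(r)\ge\eps$ for all $r\in J_u$. But $\E_pg_u=0$, which contradicts \eqref{eq:zero}. \qed

\section{Proofs of the Upper Bounds}\label{supp:upper}

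\subsection{Proof of Proposition \ref{prop:pool}}

Let $S\subseteq\A$ be nonempty, and let $v=v(S)$ be a test of size $m$ that splits it. Call a subset of $S$ \emph{critical} if its sets $Z_v(s)$ have empty intersection and it is minimal with this property. By Helly's theorem, a critical set has at most $m+1$ members.

Take a maximal family of disjoint critical sets. The remaining members of $S$ all survive on a common slice, so there are at most $\frac m{m+1}|S|$ of them. The family therefore has at least $|S|/(m+1)^2$ sets.

For each set $I$ in the family we enlarge the $Z_v(s)$, $s\in I$, to closed halfspaces $Z'(s)$ that still have empty intersection. Here $\emptyset$ and $\R^m$ count as halfspaces. If $I=\{s\}$, take $Z'(s)=\emptyset$. Otherwise, strictly separate the nonempty compact convex set $\prod_{s\in I}Z_v(s)$ from the diagonal of $(\R^m)^I$. This gives vectors $a_s$ with
\[
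\sum_{s\in I}a_s=0\qquad\text{and}\qquad\sum_{s\in I}b_s>0,\quad\text{where }b_s=\min_{\theta\in Z_v(s)}\langle a_s,\theta\rangle .
\]
Take $Z'(s)=\{\theta:\langle a_s,\theta\rangle\ge b_s\}$.

Let $E(\theta)$ consist of those members $s$ of the chosen critical sets for which $\theta\notin Z'(s)$, and let $\Ec_v=\{E(\theta):\theta\in\R^m\}$. Since $\theta\in O_{v,E(\theta)}$, property (ii) holds. Each $E(\theta)$ meets every chosen critical set, so $|E(\theta)|\ge|S|/(m+1)^2$. At most $N$ halfspaces in $\R^m$ produce at most $\sum_{i\le m}\binom Ni$ membership patterns. Thus $|\Ec_v|\le(N+1)^m\le e^{n/2}$.

Now build a tree with root $\A$, in which the children of a node $S$ are the nonempty sets $S\setminus E$, $E\in\Ec_{v(S)}$. Since $N(1-(m+1)^{-2})^n<1$, all nodes have depth less than $n$. Let $\V$ consist of the tests at the nodes. Then
\[
\sum_{v\in\V}|\Ec_v|\le\sum_{t=1}^ne^{nt/2}\le e^{n^2},
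\]
which is (i). If (iii) failed for some $\nu$, we could descend from the root, each time removing a set of measure less than $1/n$. At most $n$ such sets would cover $\A$, which is impossible. \qed

\subsection{Proof of Proposition \ref{prop:select}}

Put $b=1/(8n^3)$, $\delta=b/6$, $k=\lceil n^2/\delta^2\rceil$ and $K=\lceil k\log_2N\rceil+1$. Let $\mathcal N$ be the set of empirical measures of $k$-tuples from $\A$, so that $|\mathcal N|\le N^k$.

Given $\nu$, draw a $k$-tuple from it. By Hoeffding's inequality and Proposition \ref{prop:pool}(i), its empirical measure is within $\delta$ of $\nu$ on all sets in $\bigcup_v\Ec_v$, except with probability at most $2e^{n^2-2k\delta^2}<1$. So for every $\nu$ there is $\hat\nu\in\mathcal N$ with $|Q_v(\nu)-Q_v(\hat\nu)|\le\delta$ for all $v$.

Draw independent exponential variables $\xi_v$ of mean $b$, and call $Q_v(\nu)+\xi_v$ the \emph{score} of $v$ at $\nu$. The probability that some $\xi_v$ exceeds $1/(4n)$ is at most $e^{n^2-2n^2}<1/2$.

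Fix $\hat\nu$. We claim that the probability that more than $K$ scores lie within $3\delta$ of the top score is at most $2^{-K}$. We may assume $|\V|>K$. Condition on which tests have the $K$ highest scores and on the values of all other scores. Let $h$ be the largest of the latter. The $K$ highest scores are then independent shifted exponential variables, each conditioned to exceed $h$. By memorylessness, each is at most $h+3\delta$ with probability at most $3\delta/b=1/2$. The event in question requires this of all $K$ of them, which proves the claim.

Since $|\mathcal N|2^{-K}\le1/2$, we can fix $\xi_v\in[0,1/(4n)]$ such that at each $\hat\nu\in\mathcal N$, at most $K$ scores are within $3\delta$ of the top. Then at every $\nu$, at most $K$ scores are within $\delta$ of the top. Define
\[
\lambda_v(\nu)\propto\Big(\delta+Q_v(\nu)+\xi_v-\max_{w\in\V}\big(Q_w(\nu)+\xi_w\big)\Big)_+ .
\]
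The normalizing sum is at least $\delta$, so $\lambda_v$ is continuous. If $\lambda_v(\nu)>0$, then Proposition \ref{prop:pool}(iii) gives
\[
Q_v(\nu)\ge\frac1n-\frac1{4n}-\delta\ge\frac1{2n}.
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:correct}}

The weights stay positive and every operation is continuous. Also $|J(p)|\le TK(m+1)\le D$.

Claim (i) follows by induction on $t$. The measure $\nu_t$ determines the active tests and their coefficients $\lambda_v(\nu_t)$. Their vectors $e_v$ are linearly independent, so $U_t(p)$ determines $\E_pG_v$ for each of them. These values and $\nu_t$ determine $\nu_{t+1}$.

If $v$ is active in round $t$, then $\nu_t(E)\ge1/(2n)$ for every $E\in\Ec_v$. The update therefore gives
\[
\sum_sW_{t+1}(s)\le\Big(1-\frac1{4n}\Big)\sum_sW_t(s).
\]
After $T$ rounds the total weight is less than $1$, so every prediction has lost weight in some round.

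Let $s$ be optimal at $p$. In a round where it loses weight, there are an active $v$ and a set $E\ni s$ with $\beta_{v,E}(\E_pg_v)>0$. Hence $\E_pg_v\notin Z_v(s)$. By Definition \ref{def:spl}, either $s\in J_v$, or some $r\in J_v$ has $\reg_p(r)<\eps$. This proves (ii). For $\eps=0$ the second alternative is impossible, which proves (iii). \qed

\subsection{Proof of Lemma \ref{lem:convex}}

Take the cube $[-\rho,\rho]^D$, where $D$ is the total dimension and $\rho-1$ bounds all coordinates of the $\Phi_t$. Given $\kappa\in(0,1)$, choose smooth maps $\widetilde\Phi_t$ within $\kappa$ of $\Phi_t$ on the cube. If $\Phi_T$ is smooth, take $\widetilde\Phi_T=\Phi_T$. The constants $A_1,A_2$ below depend on these maps, but not on $\eta$, $y$ or $p$.

The second derivative of $|u_t-\widetilde\Phi_t(u_{<t},y)|^2$ in a direction $x$ is
\[
2\big|x_t-\nabla\widetilde\Phi_t\,x_{<t}\big|^2-2\big\langle u_t-\widetilde\Phi_t,\nabla^2\widetilde\Phi_t[x_{<t},x_{<t}]\big\rangle\ge|x_t|^2-A_1|x_{<t}|^2 .
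\]
So the second derivative of \eqref{eq:loss} is at least
\[
\Big(1-\frac{A_1\eta}{1-\eta}\Big)\sum_t\eta^t|x_t|^2 ,
\]
and $L_y$ is strongly convex for small $\eta$.

Next, let $\mathrm{Var}_p$ denote the trace of the covariance under $p$. Then
\[
L_p(u)=\sum_t\eta^t\Big(\big|u_t-\E_p\widetilde\Phi_t(u_{<t},\cdot)\big|^2+\mathrm{Var}_p\,\widetilde\Phi_t(u_{<t},\cdot)\Big).
\]
At the minimizer $u^*$, replace block $t$ by $\E_p\widetilde\Phi_t(u^*_{<t},\cdot)$. The new point lies in the cube. The earlier terms do not change, and for $\eta\le1/2$ the later terms increase by at most $A_2\eta^{t+1}$ in total. By minimality,
\[
\big|u_t^*-\E_p\Phi_t(u^*_{<t},\cdot)\big|\le\kappa+\sqrt{A_2\eta}.
\]
The right-hand side can be made arbitrarily small by choosing first $\kappa$ and then $\eta$. The original maps $\Phi_t$ are uniformly continuous on the cube, so induction on $t$ gives $|u^*(p)-U(p)|\le\zeta$ for all $p$. For $t=T$ there are no later terms, which gives the last assertion. \qed

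\subsection{Proof of the upper bounds in Theorems \ref{thm:eps} and \ref{thm:exact}}

By Proposition \ref{prop:correct}(i), the continuous function $p\mapsto\lambda_v(\nu_t)$ is constant on the fibres of $U_{<t}$. Since $\Delta$ is compact, it equals $\bar\lambda_{t,v}\circ U_{<t}$ for a continuous function $\bar\lambda_{t,v}$ on $U_{<t}(\Delta)$. Extend $\bar\lambda_{t,v}$ to the whole space, with values in $[0,1]$, by Tietze's theorem. Then $U$ has the form required in Lemma \ref{lem:convex}, with
\[
\Phi_t(u_{<t},y)=\sum_v\bar\lambda_{t,v}(u_{<t})\,e_v\otimes G_v(y).
\]

\textbf{The case $\eps>0$.}
By Proposition \ref{prop:correct}(i), the value $U(p)$ determines $J(p)$ and the expected losses of its members. By (ii), a member with the smallest expected loss has regret less than $\eps$ on the entire fibre of $U$ through $p$. Hence every point of $U(\Delta)$ lies outside one of the compact sets
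\[
X_r=U\big(\{p:\reg_p(r)\ge\eps\}\big).
\]
By compactness there is $\zeta>0$ with $\max_r\dist(u,X_r)\ge4\zeta$ for all $u\in U(\Delta)$. Here the distance to the empty set is $\infty$.

Apply Lemma \ref{lem:convex} with this $\zeta$, and let $\psi(u)$ maximize $\dist(u,X_r)$. If $|u-u^*(p)|<\zeta$, then $|u-U(p)|<2\zeta$ and $\dist(u,X_{\psi(u)})>2\zeta$. So $U(p)\notin X_{\psi(u)}$, and $\reg_p(\psi(u))<\eps$. By strong convexity, $L_p$ is bounded away from its minimum outside this neighbourhood of $u^*(p)$. The surrogate is therefore $\eps$-calibrated, and it has dimension $D$.

\textbf{The case $\eps=0$.}
Let $\Delta_r=\{p:\reg_p(r)=0\}$. By Proposition \ref{prop:correct}(i) and (iii), no point lies in more than $D$ of the compact sets $U(\Delta_r)$. For small $\zeta>0$ the same holds for their closed $2\zeta$-neighbourhoods. Choose smooth functions $\chi_r:\R^D\to[0,1]$ that are positive on the closed $\zeta$-neighbourhood of $U(\Delta_r)$ and vanish outside its $2\zeta$-neighbourhood. Choose $e'_r\in\R^D$ such that any $D$ or fewer of them are linearly independent. Append the smooth block
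\[
\Phi_{T+1}(u,y)=\sum_{r\in\A}\chi_r(u)\,\ell(r,y)\,e'_r ,
\]
and apply Lemma \ref{lem:convex} to all $T+1$ blocks.

Write the minimizer as $w^*(p)=(u^*(p),x^*(p))\in\R^D\times\R^D$. It is continuous in $p$ by strong convexity. It satisfies $|u^*(p)-U(p)|\le\zeta$ and, exactly,
\[
x^*(p)=\sum_r\chi_r(u^*(p))\,\E_p\ell(r,\cdot)\,e'_r .
\]
At most $D$ of the numbers $\chi_r(u^*(p))$ are positive, and they include those of all optimal predictions. So $w^*(p)$ determines a set containing all optimal predictions, together with the expected losses of its members. It therefore determines which predictions are optimal. In other words,
\[
w^*(p)\in w^*(\Delta_r)\quad\Longleftrightarrow\quad\reg_p(r)=0 .
\]

Let $\psi(w)$ minimize the distance from $w$ to the compact set $w^*(\Delta_r)$. On a neighbourhood of $w^*(p)$, this decoder returns only predictions that are optimal at $p$. By strong convexity the surrogate is calibrated, and it has dimension $2D$. \qed

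\section{Proof of the Converse in Theorem \ref{thm:exact}}\label{supp:generic}

Write $\spl_+(\ell)=\sup_{\eps>0}\spl_\eps(\ell)$. Call $\ell$ \emph{generic} if:
\begin{enumerate}
\item[(a)] $\spl_+$ is constant in a neighbourhood of $\ell$;
\item[(b)] $\det\big(\ell(r_i,y_k)-\ell(r_0,y_k)\big)_{i,k=1}^j\ne0$ for all $j\ge1$, all distinct $r_0,\dots,r_j$ and all distinct $y_1,\dots,y_j$.
\end{enumerate}
Taking $J=\A$ shows that $\spl_+\le N$. For each $m$, the condition $\spl_+(\ell)\le m$ is a first-order formula over the reals. By the Tarski--Seidenberg theorem it defines a semialgebraic set, and the boundary of such a set lies in the zero set of a nonzero polynomial. The determinants in (b) are nonzero polynomials too. Let $P$ be the product of these finitely many polynomials. Then $P(\ell)\ne0$ implies that $\ell$ is generic.

Fix a generic $\ell$, and let $d=\CC_0(\ell)$.

\textbf{Step 1: at most $d+1$ predictions are optimal at any $p$.}
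We use the feasible subspace bound of \cite{RA}. It states that if $r_0$ is optimal at $p$, then
\[
\CC_0(\ell)\ge|\mathrm{supp}\,p|-\dim\mathcal F-1 ,
\]
where $\mathcal F$ is the space of $x\in\R^\Y$ such that, for all small $|t|$, the point $p+tx$ lies in $\Delta$ and has $r_0$ optimal.

Let $r_0,\dots,r_j$ be all the optimal predictions at $p$, and let $k=|\mathrm{supp}\,p|$. Consider the $j\times k$ matrix of the differences $\ell(r_i,\cdot)-\ell(r_0,\cdot)$ on the support of $p$. By (b) its rank is $\min(j,k)$. It annihilates $p$, so the rank is $j$. The space $\mathcal F$ consists of the kernel vectors with coordinate sum zero. Thus $\dim\mathcal F=k-j-1$, and $d\ge j$.

\textbf{Step 2: perturbing the loss.}
For $S'\subseteq\A$, define $\ell^{S'}(r,y)=\ell(r,y)-\delta1_{r\in S'}$. By (a) and Lemma \ref{lem:lower}, we can fix $\delta>0$ such that
\[
\spl_+(\ell^{S'})=\spl_+(\ell)\le d\qquad\text{for all }S' .
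\]
By Step 1 and compactness, we can fix $\eps\in(0,\delta]$ such that no $p$ has $d+2$ predictions of regret at most $2\eps$.

Let $m=2(d+1)(d+2)$ and $S\subseteq\A$. We must split $S$ at accuracy $0$ by a test of size $m$. If $|S|<d+2$, take $J=S$. Otherwise partition $S$ into parts $S_1,\dots,S_{d+2}$, each of size at least $|S|/(2(d+2))$. Let $(g_i,J_i)$ be a test of size $d$ that splits $S_i$ for the loss $\ell^{S_i}$ at accuracy $\eps$. Put $J=\bigcup_iJ_i$, and let $g$ consist of all the $g_i$ and all $\ell(r,\cdot)$ with $r\in J$. This makes at most $(d+2)(2d+1)\le m$ statistics, and $|J|\le m$.

\textbf{Step 3: the combined test splits $S$.}
Fix a nonempty slice of $g$. Say that $i$ is \emph{blocked} if some $r_i\in J_i\cap S_i$ has $\ell$-regret less than $\eps$ at some point $p^{(i)}$ of the slice.

Suppose that all $i$ are blocked. The $r_i$ are distinct, and their expected losses are constant on the slice. Comparing at $p^{(i)}$ shows that the expected loss of $r_i$ exceeds that of $r_1$ by less than $\eps$. So all $d+2$ of them have regret less than $2\eps$ at $p^{(1)}$, a contradiction.

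Take an unblocked $i$. Let $s\in S_i\setminus J$ be optimal for $\ell$ at a point $p$ of the slice. Then $s$ is optimal for $\ell^{S_i}$ at $p$. Every $r\in J_i$ has $\ell^{S_i}$-regret at least $\eps$ at $p$: for $r\in S_i$ because $i$ is unblocked, and for $r\notin S_i$ because $\delta\ge\eps$. Hence $s$ survives $(g_i,J_i)$, for $\ell^{S_i}$ and $\eps$, on the slice of $g_i$ that contains our slice.

It follows that at least $|S_i|/(d+1)\ge|S|/m$ members of $S$ do not survive $(g,J)$ on our slice. Thus $\spl_0(\ell)\le m$. \qed

\section{Proofs for the Examples}\label{supp:ex}

\subsection{Proof of Corollary \ref{cor:median}}

We use the following form of the Baker--Pixley theorem \cite{BP}. A binary vector belongs to a majority-closed set if, on every set of at most two coordinates, it agrees with some member of the set.

Given a distribution $p$ on $M$, form its coordinatewise majority vector, breaking ties by adding a tiny mass at one fixed member of $M$. Any two strict majorities intersect, so this vector lies in $M$. Consequently, the optimal predictions at $p$ are exactly the members of $M$ that agree with every strict majority of $p$.

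Fix a nonempty $S\subseteq M$, and let $r\in M$ be a majority vector of the uniform distribution $\mu$ on $S$. Delete the coordinates that are constant on $M$, and flip coordinates so that $r=0$. Put $M_j=\{y\in M:y_j=1\}$, so that $\mu(M_j)\le1/2$. Let $I$ contain one index for each inclusion-maximal set among the $M_j$.

Suppose that some $y\in M$ equals $1$ on all of $I'\subseteq I$. Each pair of coordinates in $I'$ then takes all four values on $M$. The value $00$ is taken at $r$, the value $11$ at $y$, and the other two by maximality. The projection of $M$ onto $I'$ is majority-closed, so it is the whole cube. Hence $|I'|\le k:=\lceil\log_2c\rceil$, and therefore
\begin{equation}\label{eq:overlap}
\sum_{j\in I}p(M_j)\le k\qquad\text{for every }p\in\Delta .
\end{equation}

Call $j\in I$ \emph{large} if $\mu(M_j)>1/(16k)$, and let each large index form its own group. Pack the other indices greedily into groups with $\sum_j\mu(M_j)\le1/(8k)$, so that all but one of these groups have sum greater than $1/(16k)$. By \eqref{eq:overlap} there are at most $16k^2+1$ groups in all. For each group take the statistic $\sum_jy_j$, summed over the group, and let $J=\{r\}$.

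Let $\eps>0$, and let $s$ survive on some slice with witness $p$. Then $r$ is not optimal at $p$. So $p(M_j)>1/2$ for some coordinate $j$, which we may take in $I$, and then $s\in M_j$.

If the statistic of a large index $j'$ exceeds $1/2$ on the slice, all survivors lie in $M_{j'}$, which has $\mu$-measure at most $1/2$. Otherwise each survivor lies in some $M_j$ with $j$ in a packed group whose statistic exceeds $1/2$. By \eqref{eq:overlap} there are fewer than $2k$ such groups, so the survivors have $\mu$-measure at most $1/4$. Thus $\spl_\eps(\ell)\le16k^2+1$, and Theorem \ref{thm:eps} gives the rest. \qed

\subsection{Proof of Proposition \ref{prop:lines}}

\textbf{Six statistics suffice at each distribution.}
Let $z_1,z_2$ be the most likely and the second most likely label under $p$. If $p_{z_1}>2/3$, fix this one probability. The point $z_1$ is optimal on the resulting slice.

Otherwise $p_{z_1}\ge p_{z_2}\ge1/(3c)>\gamma$. Partition the other labels into as few parts of mass at most $1/2$ as possible. Any two parts have total mass above $1/2$, so there are at most three. Fix the masses of these parts, of $z_1$, of $z_2$, and of the line through $z_1$ and $z_2$. On the resulting slice, every other point and every other line has nonnegative expected loss, and so is no better than $\bot$. The remaining predictions have constant expected loss, so one of them is optimal throughout.

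\textbf{The lines cannot be split.}
Let $S$ be the set of the $q^2$ non-vertical lines, and let $(g,J)$ be a test of size $m$ with $1\le m\le q^{1/3}/30$. Suppose that $p$ is supported on a line $\Lambda\in S$ and that $\max_yp_y\le2/q$. Then $\Lambda$ has expected loss $-\gamma$, while all other predictions have nonnegative expected loss. So $\Lambda$ survives, at accuracy $\gamma$, on the slice through $p$ unless $\Lambda\in J$. We shall find one slice that contains such a $p$ for almost every line.

Put $\sigma=1/(8m)$ and fix $\delta>0$. Let $\E$ and $\E_\Lambda$ denote the uniform averages over $\Y$ and $\Lambda$. For $\theta\in\conv\,g(\Y)$ and a symmetric matrix $\Sigma$ with
\[
\delta I\preceq\Sigma\preceq\big(\delta+\sigma^{-1}\mathrm{diam}(g(\Y))^2\big)I,
\]
let $w(y)=1/\max\{1,|\Sigma^{-1/2}(g(y)-\theta)|\}$. The continuous map
\[
(\theta,\Sigma)\mapsto\Big(\frac{\E[wg]}{\E w},\ \delta I+\sigma^{-1}\E\big[w^2(g-\theta)(g-\theta)^\top\big]\Big)
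\]
sends this compact convex set into itself, so it has a fixed point by Brouwer's theorem. At the fixed point, the function $h=w\Sigma^{-1/2}(g-\theta)$ satisfies
\[
|h|\le1,\qquad\E h=0,\qquad\E hh^\top+\sigma\delta\Sigma^{-1}=\sigma I .
\]
In particular $\E|h|^2\le\sigma m=1/8$.

On a uniformly random $\Lambda\in S$, the points with distinct first coordinates are pairwise independent, and each is uniform in its column. So for any $f$ with values in a Euclidean unit ball, the mean square of $|\E_\Lambda f-\E f|$ is at most $1/q$. Call $\Lambda$ \emph{good} if this deviation is at most $\sigma/8$ for each of $f=h$, $f=hh^\top$ (in Frobenius norm) and $f=|h|^2$. By Markov's inequality, the fraction of lines that are not good is at most $192/(\sigma^2q)=12288m^2/q$.

Let $\Lambda$ be good. Then $\Gamma=\E_\Lambda hh^\top+\sigma\delta\Sigma^{-1}$ satisfies $\Gamma\succeq\frac78\sigma I$, so the vector $a=\Gamma^{-1}\E_\Lambda h$ has $|a|\le1/7$. Define
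\[
\omega=w\,(1-\langle a,h\rangle)\in[0,8/7].
\]
We have $|h|=1$ wherever $w<1$, and $\E_\Lambda|h|^2\le1/4$. Hence $\E_\Lambda\omega\ge\frac34\cdot\frac67=\frac9{14}$. The distribution $p$ on $\Lambda$ proportional to $\omega$ therefore has $\max_yp_y\le2/q$. Moreover,
\[
\E_\Lambda[\omega(g-\theta)]=\Sigma^{1/2}\big(\E_\Lambda h-(\E_\Lambda hh^\top)a\big)=\sigma\delta\Sigma^{-1/2}a ,
\]
so $|\E_pg-\theta|\le\sqrt\delta$.

Let $\delta\to0$ along a sequence on which the set of good lines is constant, and on which $\theta$ and all these distributions converge. In the limit, every good line outside $J$ survives on one common slice. The fraction of $S$ that does not survive there is at most
\[
\frac{12288m^2}q+\frac{m+1}{q^2}<\frac1{2m}\le\frac1{m+1}.
\]
So the test does not split $S$, and $\spl_\gamma(\ell)\ge q^{1/3}/30=c^{1/6}/30$. Finally, Lemma \ref{lem:lower} gives $\CC_0(\ell)\ge\CC_\gamma(\ell)\ge\spl_\gamma(\ell)$. \qed

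\end{document}
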